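\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\SMS}{\textsc{Simple Motivating Subgraph}}
\newcommand{\subSum}{\textsc{Subset Sum}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\unsafe}{\mathrm{unsafe}}
\newcommand{\problembox}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\par\medskip}
\tikzset{vx/.style={circle,draw,fill=gray!10,minimum size=7mm,inner sep=0pt}}

\title{Time-inconsistent Planning:\\ Short Proofs for Simple Motivation}
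\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with \emph{present bias} overrates the cost of his next step, and may therefore give up a task he had meant to finish. In the graph model of Kleinberg and Oren, a designer tries to prevent this by confining the agent to a \emph{motivating subgraph}. Fomin and Str{\o}mme studied the search for such a subgraph with at most $k$ branching vertices, and proved two main theorems. First, for a constant salience factor $b>1$, the problem is polynomial for $k=0$ and NP-complete for every $k\ge1$. Second, on $n$-vertex graphs with integer weights of sum $W$, it is solvable in time $(nW)^{\Oh(k)}$.

We give short, self-contained proofs of both theorems. The hardness proof keeps the idea of the original, but uses a smaller gadget in which the \subSum{} numbers appear unchanged and correctness comes down to two comparisons. The algorithm is a single sweep through a topological order that remembers at most $k+1$ labeled vertices. It needs no disjoint-paths subroutine, does not enumerate the shape of the solution, and runs in time $(2n(W+1))^{k+\Oh(1)}$. As a by-product, the problem is polynomial for unrestricted $k$ when the weights are integers of constant sum, which answers a question of Fomin and Str{\o}mme.
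\end{abstract}

\section{Introduction}

A person may start a project, learn nothing new along the way, and still drop it before the end. Akerlof~\cite{Akerlof} explained such behavior by a \emph{salience factor}, which inflates whatever cost is due now. Kleinberg and Oren~\cite{KO} placed an agent of this kind in a weighted acyclic digraph, and showed that deleting some of his options can help him finish.

Fomin and Str{\o}mme~\cite{FS} determined how hard it is to decide what to delete when the remaining graph may branch only a few times. The purpose of this paper is to reprove their two main theorems by simpler means. We begin with an example that already contains the hardness proof in miniature.

\subsection{Example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,thick,auto]
\node[vx] (s) at (0,0) {$s$};
\node[vx] (u) at (2,0) {$u$};
\node[vx] (y) at (4,0.8) {$y$};
\node[vx] (z) at (6,0.8) {$z$};
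\node[vx] (v) at (4,-0.8) {$v$};
\node[vx] (vv) at (6,-0.8) {$v'$};
\node[vx] (t) at (8,0) {$t$};
\path (s) edge node {$5$} (u)
      (u) edge node {$0$} (y)
      (y) edge node {$9$} (z)
      (z) edge node {$9$} (t)
      (u) edge node[swap] {$2$} (v)
      (v) edge node[swap] {$x$} (vv)
      (vv) edge node[swap] {$14$} (t);
\end{tikzpicture}
\caption{Two schedules for Alice's essay. The salience factor is $2$ and the reward is $27$.}
\label{fig:example}
\end{figure}

Alice has an essay to write, and handing it in is worth $27$ to her. She always counts the effort of the current day twice. Her two possible schedules are shown in Figure~\ref{fig:example}, and neither works alone. Offered only the upper one, she estimates $2\cdot5+18=28$ at $s$ and never starts. On the lower one, the last day feels like $2\cdot14=28$, so she never finishes.

Now offer her both, with $x=1$. At $s$ the lower schedule appears to cost $2\cdot 5+17=27$, so she starts. At $u$ it appears to cost $19$, against $18$ for the upper one, so she switches and goes on to finish. The lower schedule has served as a \emph{lure}. No other integer $x$ works: if $x\ge2$ she does not start, and if $x=0$ she may follow the lure at $u$. Alice thus tests a path length for \emph{equality}.

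\subsection{Formal model}

An instance of the model consists of an acyclic digraph $G$ on $n$ vertices, non-negative edge weights $w$, a start $s$, a target $t$, a reward $r\ge 0$, and a salience factor $b$. As in~\cite{FS}, $b>1$ is a constant. Edges leaving $t$ are of no use, and we assume that there are none. In statements about NP all numbers are rational and written in binary; nothing else depends on rationality. Running times count arithmetic operations as single steps.

The \emph{perceived cost} of a path is its length, except that the first edge counts $b$ times. Let $H$ be a subgraph containing $s$ and $t$, and let $d_H(v)$ be the distance from $v$ to $t$ in $H$. The perceived cost of an edge $uv$ of $H$ is $b\,w(uv)+d_H(v)$, which is the least perceived cost of a path to $t$ that begins with $uv$. The edge is \emph{eligible} if this cost is at most $r$ and is minimum among the out-edges of $u$ in $H$. At a vertex $u\ne t$ the agent moves along an arbitrary eligible edge. If there is none, he abandons the task.

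\begin{definition}
A vertex is \emph{safe} in $H$ if an agent who starts there reaches $t$ however he breaks ties. The subgraph $H$ is \emph{motivating} if $s$ is safe. A \emph{branching vertex} of $H$ is one with two or more out-edges in $H$.
\end{definition}

\problembox{\SMS}{An instance $(G,w,s,t,r,b)$ of the model and an integer $k\ge0$.}{Is some subgraph of $G$ with at most $k$ branching vertices motivating?}

The \emph{label} of a vertex $v$ in $H$ is the pair formed by $d_H(v)$ and the word $\safe$ or $\unsafe$, whichever applies. By the definitions, $t$ has label $(0,\safe)$, and every $u\neq t$ obeys the following rule, where $v$ ranges over the out-neighbors of $u$ in $H$ and $\min\emptyset=\infty$:
\begin{equation}\label{eq:rule}
\begin{gathered}
d_H(u)=\min_v\,\bigl(w(uv)+d_H(v)\bigr),\\
u\text{ is safe}\iff \min_v\,\bigl(b\,w(uv)+d_H(v)\bigr)\le r\text{ and every $v$ attaining this minimum is safe.}
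\end{gathered}
\end{equation}
The rule computes the label of $u$ from its out-edges and the labels of their heads. Induction in reverse topological order therefore gives the following.

\begin{observation}\label{obs:labels}
The labels of $H$ can be computed in linear time. They form the only assignment that gives $t$ the label $(0,\safe)$ and obeys~\eqref{eq:rule} at every other vertex.
\end{observation}

\subsection{Previous work}

Kleinberg and Oren~\cite{KO} introduced motivating subgraphs and proved that the minimal ones are sparse. Without a bound on branching, deciding whether one exists is NP-complete, as shown by Tang et al.~\cite{Tang} and by Albers and Kraft~\cite{AK}. The latter reduction already uses side paths that must be neither too long nor too short, and that end in an edge too heavy to be taken.

Fomin and Str{\o}mme~\cite{FS} introduced the bound $k$. Their hardness proof encodes \subSum{} in the length of one such side path. The agent's own path has five edges with recursively defined weights. The side path imitates part of it, with the input numbers rescaled and with several corrections involving a small $\epsilon$. Their algorithm starts from the structure theorem of~\cite{KO}. It enumerates four sets of special vertices, a graph on these vertices, and a length for each edge of that graph. For each choice it solves an auxiliary disjoint-paths problem with prescribed lengths and motivation constraints, by extending the method of Fortune, Hopcroft and Wyllie~\cite{FHW}. The resulting bound is $\Oh(k^2(4k)^{3k}n^{9k+2}W^{8k+2})$. They also deduce from~\cite{AK,Slivkins} that time $f(k)\cdot(nW)^{\Oh(1)}$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$. We neither use nor reprove this lower bound.

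Other work asks the designer to steer the agent along a prescribed path~\cite{OS} or through prescribed edges~\cite{BDFGI,BDIS}. Closest in spirit to our algorithm is that of Belova, Dementiev, Ignatiev and Sagunov~\cite{BDIS}, whose running time is $L^{\Oh(\mathrm{tw})}$ times a polynomial. Here $L$ is the number of distinct lengths of paths to $t$, and $\mathrm{tw}$ is the treewidth of the input. In our setting the input is arbitrary and only the solution is narrow.

\subsection{Our contribution}

We prove both main theorems of~\cite{FS}. The only outside result we use is the NP-completeness of \subSum.

\begin{theorem}[{\cite[Theorem 1.3]{FS}}]\label{thm:dich}
For every constant $b>1$, \SMS{} can be solved in linear time when $k=0$, and is NP-complete for each $k\ge1$.
\end{theorem}

The algorithm for $k=0$ is that of~\cite{FS}, included for completeness. For $k\ge1$ we keep the idea of a lure from~\cite{AK,FS} and simplify the gadget. After its first edge the agent's path has weights $0,M,M$. With these weights and unscaled input numbers, both directions of the proof can be read from a table with two rows.

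\begin{theorem}[{cf.\ \cite[Theorem 1.4]{FS}}]\label{thm:xp}
If the edge weights are integers with sum $W$, then \SMS{} can be solved in time $(2n(W+1))^{k+\Oh(1)}$. For $k,W\ge1$ this is $(nW)^{\Oh(k)}$.
\end{theorem}

Here the proof takes a different route. We never cut the solution into paths, so there are no paths to keep disjoint. We guess its labels in topological order and check them by rule~\eqref{eq:rule}. Always advancing the earliest vertex is the pebbling idea of~\cite{FHW}, which~\cite{FS} use inside their subroutine. Once the pebbles carry labels and may split and merge, this idea solves the whole problem.

Fomin and Str{\o}mme close their paper by asking whether their lower bound survives when $W$ is a constant. A few more lines show that this case is tractable.

\begin{corollary}\label{cor:const}
If the edge weights are integers whose sum $W$ is bounded by a constant, then \SMS{} can be solved in polynomial time, even when $k$ is part of the input.
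\end{corollary}

\section{The dichotomy (proof of Theorem~\ref{thm:dich})}

The theorem is the union of Lemmas~\ref{lem:path} and~\ref{lem:hard} below.

\subsection{No branching}

\begin{lemma}\label{lem:path}
The case $k=0$ can be solved in linear time.
\end{lemma}

\begin{proof}
Without branching, the vertices reachable from $s$ form a path, so we are looking for a motivating $s$-$t$ path. Let $D(u)$ be the least length of a $u$-$t$ path that, on its own, takes the agent from $u$ to $t$. An edge $uv$ followed by a $v$-$t$ path $Q$ does so exactly when $Q$ does so from $v$ and $b\,w(uv)+w(Q)\le r$. A shorter $Q$ can only help. Hence $D(t)=0$ and
\[
D(u)=\min\{\,w(uv)+D(v) : uv\in E(G),\ b\,w(uv)+D(v)\le r\,\}.
\]
Evaluate this in reverse topological order, and accept if $D(s)<\infty$.
\end{proof}

\subsection{Hardness with one branching}

We reduce from the following NP-complete problem~\cite{Karp}.

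\problembox{\subSum}{Non-negative integers $x_1,\dots,x_m$ and $T$.}{Is there a set $I\subseteq\{1,\dots,m\}$ with $\sum_{j\in I}x_j=T$?}

\begin{lemma}\label{lem:hard}
For every constant $b>1$ and every $k\ge1$, \SMS{} is NP-complete.
\end{lemma}

\begin{proof}
Membership in NP follows from Observation~\ref{obs:labels}. For hardness, let $q=2/(b-1)$, let $M$ be the least integer with $(b-1)M>b(T+q+1)$, and put
\[
r=(b+1)M,\qquad h=2M-(T+q+1).
\]
The choice of $M$ gives $bh>r$, so \emph{an edge of weight $h$ is never eligible}.

The graph $G$, shown in Figure~\ref{fig:red}, has a \emph{main path} $s,u,y,z,t$ with weights
\[
\frac{r-(2M-1)}{b},\quad 0,\quad M,\quad M.
\]
It has further vertices $v_0,\dots,v_m$, an edge $uv_0$ of weight $q$, an edge $v_iv_j$ of weight $x_j$ for all $i<j$, and an edge $v_it$ of weight $h$ for every $i$. All weights are non-negative, and the construction takes polynomial time.

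\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,thick,auto]
\node[vx] (s) at (-0.6,0) {$s$};
\node[vx] (u) at (2.4,0) {$u$};
\node[vx] (y) at (4.6,0.9) {$y$};
\node[vx] (z) at (7.4,0.9) {$z$};
\node[vx] (t) at (9.8,0) {$t$};
\node[vx] (v0) at (4,-1.7) {$v_0$};
\node[vx] (v1) at (6.2,-1.7) {$v_1$};
\node[vx] (v2) at (8.4,-1.7) {$v_2$};
\path (s) edge node {$\frac{r-(2M-1)}{b}$} (u)
      (u) edge node {$0$} (y)
      (y) edge node {$M$} (z)
      (z) edge node {$M$} (t)
      (u) edge node[swap] {$q$} (v0)
      (v0) edge node[swap,pos=0.65] {$x_1$} (v1)
      (v1) edge node[swap,pos=0.35] {$x_2$} (v2)
      (v0) edge[bend right=40] node[swap] {$x_2$} (v2)
      (v0) edge node[pos=0.45] {$h$} (t)
      (v1) edge node[swap,pos=0.55] {$h$} (t)
      (v2) edge node[swap] {$h$} (t);
\end{tikzpicture}
\caption{The reduction for $m=2$. Each lure picks a subset of the input numbers.}
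\label{fig:red}
\end{figure}

A \emph{lure} is a $u$-$t$ path through $v_0$. It may visit any subset of $v_1,\dots,v_m$, and its \emph{sum} $\sigma$ is the total of the corresponding numbers $x_j$. Its length is $q+\sigma+h$, and the agent at $u$ perceives an extra $(b-1)q=2$. The paths from $u$ to $t$ are therefore as follows.
\[
\begin{array}{l|cc}
 & \text{length} & \text{perceived cost}\\ \hline
u,y,z,t & 2M & 2M\\
\text{a lure of sum }\sigma & 2M-1+(\sigma-T) & 2M+1+(\sigma-T)
\end{array}
\]
The weight of $su$ is chosen so that, in any subgraph $H$ containing this edge, \emph{the agent leaves $s$ exactly when $d_H(u)\le 2M-1$}.

Suppose that some subset has sum $T$. Keep the main path and a lure of sum $T$, so that $u$ is the only branching vertex. The lure has length $2M-1$, so the agent leaves $s$. At $u$ he prefers $2M$ to $2M+1$ and stays on the main path. His perceived costs at $u$, $y$ and $z$ are $2M$, $(b+1)M$ and $bM$, all at most $r$. He reaches $t$.

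Conversely, let $H$ be any motivating subgraph. Every lure ends with an edge of weight $h$, so $uv_0$ must not be eligible in $H$. The agent thus follows the main path, which must lie in $H$. Since he leaves $s$, the shortest $u$-$t$ path in $H$ is a lure of length at most $2M-1$, so its sum satisfies $\sigma\le T$. Since $uv_0$ is not eligible, this lure has perceived cost greater than $2M$, so $\sigma>T-1$. Hence $\sigma=T$.

The first direction uses one branching vertex and the second allows any number, so the reduction is correct for every $k\ge1$.
\end{proof}

\section{The pseudo-polynomial algorithm (proof of Theorem~\ref{thm:xp})}

We first show that two out-edges per vertex suffice: one to preserve the distance, and one for the agent to take. This is a weak form of the sparsity theorem of Kleinberg and Oren~\cite[Theorem~5.1]{KO}, and it has a direct proof.

\begin{lemma}\label{lem:prune}
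Every motivating subgraph $F$ contains a motivating subgraph $H$ in which each vertex other than $t$ has out-degree one or two.
\end{lemma}

\begin{proof}
Keep the vertices that can reach $t$ in $F$. At each such vertex $u\ne t$, keep the first edge of a shortest $u$-$t$ path of $F$. If $u$ is safe in $F$ and this edge is not eligible, keep one eligible out-edge as well; its head can reach $t$. Call the result $H$.

Distances to $t$ are unchanged, and hence so are the perceived costs of the kept edges. A vertex $u\neq t$ that is safe in $F$ keeps an eligible edge, so its eligible edges in $H$ form a non-empty subset of those in $F$. They all lead to vertices that are safe in $F$. An agent who starts at $s$ in $H$ therefore visits only such vertices, and cannot stop before $t$.
\end{proof}

Fix a topological order of $G$ in which $t$ is last. The following algorithm makes guesses, which we afterwards replace by a graph search.

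\begin{algo}\label{alg:sweep}
Maintain a counter $j$ and a set $S$ of \emph{open} vertices, each with a label from $\{0,\dots,W\}\times\{\safe,\unsafe\}$. Start with $j=0$ and $S=\{s\}$, and guess a label $(d,\safe)$ for $s$. While $S\ne\{t\}$, take the earliest vertex $u$ of $S$ and do the following.
\begin{enumerate}
\item Guess one or two out-edges of $u$. If two are guessed, increase $j$ by one. Reject if $u$ has no out-edge or if $j>k$.
\item Add the heads of these edges to $S$, guessing a label for each head that is not yet open.
\item Reject unless rule~\eqref{eq:rule}, applied to the guessed edges, yields the label of $u$. Remove $u$ from $S$.
\end{enumerate}
When $S=\{t\}$, accept if and only if the label of $t$ is $(0,\safe)$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:xp}]
The vertices added in step~2 come after $u$, so the earliest open vertex moves strictly forward. The algorithm thus terminates, and a removed vertex is never opened again. In particular, no vertex receives two labels or two sets of out-edges.

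In an accepting run, the guessed edges form a subgraph with $j\le k$ branching vertices, and the guessed labels obey~\eqref{eq:rule} throughout it. By Observation~\ref{obs:labels} they are its true labels. So $s$ is safe and the subgraph is a solution.

Conversely, if there is a solution, Lemma~\ref{lem:prune} gives a solution $H$ in which every vertex other than $t$ has out-degree one or two. Every vertex of $H$ reaches $t$, so its distance lies in $\{0,\dots,W\}$. The run that always guesses the out-edges and labels of $H$ accepts.

It remains to remove the guessing. An iteration removes one open vertex and adds at most one, or at most two if it increases $j$. Between iterations we therefore have $1\le|S|\le j+1\le k+1$. There are $N=2n(W+1)$ pairs consisting of a vertex and a label, so the \emph{state}, meaning $j$ and the labeled set $S$, takes at most $(k+1)N^{k+1}$ values. The next state is determined by the current one and by one or two labeled heads, so each state has at most $N^2$ successors. We may assume $k\le n$. A search from the initial states then decides in time $N^{k+\Oh(1)}$ whether an accepting state can be reached.
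\end{proof}

\section{Proof of Corollary~\ref{cor:const}}

In the proof of Lemma~\ref{lem:prune}, suppose that $u$ is safe and that the shortest-path edge kept at $u$ has weight $0$. Its perceived cost is then $d_F(u)$, and no out-edge of $u$ has a smaller one. As $u$ is safe, this edge is eligible, and no second edge is kept. Every branching vertex of $H$ thus has an out-edge of positive integer weight, so there are at most $W$ branching vertices. We may therefore replace $k$ by $\min\{k,W\}$ without changing the answer, and Theorem~\ref{thm:xp} gives time $(2n(W+1))^{W+\Oh(1)}$. \qed

\section{Conclusion and further work}

Each of the two theorems rests on one property of the agent. He compares the length of a lure once from above and once from below, which makes a single branching hard (Theorem~\ref{thm:dich}). His behavior at a vertex depends only on the out-edges and the labels at their heads, which lets a sweep with $k+1$ open vertices find a solution (Theorem~\ref{thm:xp}).

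Corollary~\ref{cor:const} concerns the \emph{sum} of the weights, as $W$ is defined in~\cite{FS}. If only the \emph{largest} integer weight is constant, then Theorem~\ref{thm:xp} gives time $n^{\Oh(k)}$ for $k\ge1$. We do not know whether time $f(k)\cdot n^{\Oh(1)}$ is possible in that case.

\end{document}
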